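# Optimal Discovery Rates for Subspace Clustering via Ordered Weighted $\ell_1$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best trade-off between true and false discoveries that one self-expressive regression with a symmetric convex regularizer can achieve. Oswal and Nowak proposed Ordered Weighted $\ell_1$ (OWL) regression to select more points of the correct subspace than the Lasso does. We prove that for two subspaces in arbitrary position their OWL-Ramp penalty cannot be improved upon. In the semi-random model, as the number of points per dimension grows, no symmetric convex regularizer passes an explicit ROC curve, even if it is chosen with knowledge of the labels. OWL-Ramp attains the whole curve, and every solution that reaches the curve has asymptotically tied coefficients. Thresholding the coefficients gives a second optimal curve, again reached by OWL. In particular, for two equally sampled subspaces of large dimension, thresholding one regression can label almost all points if and only if the subspaces share at most half of their dimension. Both curves extend to any fixed number of subspaces that are independent apart from a common intersection.

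## 1 Introduction

In subspace clustering, data lie on several unknown subspaces and must be sorted accordingly. Sparse Subspace Clustering (SSC) [2] regresses each of the $N$ points on the others and links it to the points that receive non-zero coefficients. Oswal and Nowak [1] observed that far fewer regressions suffice if each one finds many points of the correct subspace. Their method, OWL Subspace Clustering (OSC), achieves this with a penalty that ties coefficients together. They report a much better receiver operating characteristic (ROC) than for the Lasso. They also describe an ideal case, orthogonal subspaces, in which one regression per subspace is enough.

We ask how far this can go. What is the best ROC curve over all OWL weights, or over all convex penalties that treat the points alike? Are the ties essential? When can the ideal case be reached? We answer these questions for every pair of subspaces of equal dimension. The answers depend on the position of the subspaces only through the angle between the regressed point and their intersection.

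### 1.1 Relation to prior work

The semi-random model is due to Soltanolkotabi and Candès [3]. Conditions under which the Lasso makes many true discoveries and no false ones appear in [4]. The OWL guarantees of [1] build on the clustering property of [5]. They assume an affinity that tends to zero and a sample size exponential in the subspace dimension. You et al. [6] describe the support of the elastic net by thresholding a dual vector, and study the tension between correct and plentiful connections. None of these works identifies the best possible rates.

Innovation pursuit [7] solves the linear program dual to $\ell_\infty$ regression. Li, Rahmani and Li [8] give sufficient conditions for its success on subspaces with a common intersection. For orthogonal innovations and ideally spread data, they observe that an intersection of nearly half the dimension is tolerated. The sufficiency of one half in our Corollary 1 therefore has a precedent. To our knowledge, its necessity for all symmetric regularizers, the two optimal curves and the necessity of ties are new.

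Trade-off curves for independent Gaussian designs were found by Su, Bogdan and Candès [9] for the Lasso. Bu et al. [10] give close but unequal upper and lower bounds for OWL in that setting, and show the usefulness of two-level weights. The idea of bounding all symmetric convex penalties at once appears in Celentano and Montanari [11], for estimation error.

### 1.2 Review of OSC

Let the columns $x_i$ of $X\in\mathbb R^{n\times N}$ be data points and let $y$ be one further point, the *seed*. We consider the programs

$$\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\Omega(\beta), \tag{1}$$

$$\min_\beta\ \Omega(\beta)\quad\text{subject to}\quad y=X\beta. \tag{2}$$

OSC solves (1) for a few seeds with the OWL norm $\Omega_w(\beta)=\sum_i w_i|\beta|_{[i]}$, where the weights and the magnitudes are both in decreasing order. It then applies spectral clustering to the coefficients. The OWL-Ramp weights of length $r$ are $w_i=\lambda+(r-i+1)_+\Delta$.

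### 1.3 Symmetric regularizers and their sorting property

A *symmetric regularizer* is a convex function $\Omega:\mathbb R^N\to\mathbb R$ that is invariant under permutations and sign changes and is minimized only at $0$. All OWL norms, all $\ell_p$ norms and the elastic net are examples. Our lower bounds use only the following standard property.

**Lemma 1.** *Let $\beta\ne0$ solve (1) or (2) for a symmetric regularizer. There are $\varepsilon\ge0$ and $\nu\in\mathbb R^n$ such that $y=\varepsilon\nu+X\beta$ and the scores $c=X^T\nu\neq0$ satisfy*

$$\beta_ic_i\ge0,\qquad |\beta_i|>|\beta_j|\ \Longrightarrow\ |c_i|\ge|c_j|.$$

### 1.4 Two subspaces example

The following picture motivates the results and is not used in the proofs. Let $y\in\mathcal S_1$ make an angle $\theta$ with $\mathcal I=\mathcal S_1\cap\mathcal S_2$. A solution of (2) splits $y$ as $z_1+z_2$ with $z_k\in\mathcal S_k$, which forces $z_2\in\mathcal I$. Under dense sampling, $z_1$ is parallel to the projection of $\nu$ on $\mathcal S_1$. If $z_1$ makes an angle $\phi$ with $\mathcal I$, the scores in $\mathcal S_2$ are, at best, $\cos\phi$ times as large as those in $\mathcal S_1$.

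False discoveries thus do useful work: they supply $z_2$, which turns $z_1$ away from $\mathcal I$. By the law of sines,

$$\sin(\phi-\theta)=\frac{\|z_2\|}{\|z_1\|}\sin\theta .$$

The points of $\mathcal S_2$ have the smaller scores, so by Lemma 1 they cannot have the larger coefficients. The ratio $\|z_2\|/\|z_1\|$ is therefore largest when all selected coefficients are tied. For classes of equal size it is at most one, so a regression can at most double the angle.

## 2 Algorithm

The optimal regularizers belong to the OWL family

$$w=(\underbrace{\lambda+\Delta,\ \lambda,\ \dots,\ \lambda}_{J},\ 0,\dots,0). \tag{3}$$

For $J=N$ this is OWL-Ramp with $r=1$. For $J<N$ we call it the *truncated ramp*.

> **Algorithm 1: one OWL regression**
>
> **Input:** data $X$, seed $y$, parameters $\lambda,\Delta,J$.
>
> 1. Compute any solution $\beta$ of (1) or (2) with the weights (3).
> 2. For the ramp, select the support $\{i:\beta_i\ne0\}$. For the truncated ramp, select the top cluster $\{i:|\beta_i|=\|\beta\|_\infty\}$.
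>
> **Output:** the selected points.

## 3 Theoretical results

This section fixes the model, states the theorems and derives them from intermediate lemmas. The lemmas are proved in the Appendix.

### 3.1 Notation and model

The subspaces $\mathcal S_1,\dots,\mathcal S_L$ have dimension $d\ge2$ and orthogonal projections $P_k$. We may assume that they span $\mathbb R^n$. The columns of $X$ are independent, and the $N_k$ columns in class $\mathcal C_k$ are uniform on the unit sphere of $\mathcal S_k$. The seed $y\in\mathcal S_1$ is a fixed unit vector. A seed drawn from the data and left out of $X$ is covered by conditioning on it.

| Symbol | Meaning |
|---|---|
| $\rho=N/d$ | sampling density |
| $\mathcal I=\bigcap_k\mathcal S_k$ | common intersection, with projection $P_{\mathcal I}$ |
| $\mathcal W_k=\mathcal S_k\cap\mathcal I^\perp$ | remaining part of $\mathcal S_k$ |
| $\theta$ | limiting angle, $\cos\theta=\lim\lVert P_{\mathcal I}y\rVert$ |
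| $\pi_k,\ \gamma$ | $\pi_k=\lim N_k/N$ and $\gamma=(1-\pi_1)/\pi_1$ |

We consider sequences of instances with $L\ge2$ fixed, all $\pi_k>0$, $\theta\in(0,\pi/2]$, and $\rho\to\infty$, however slowly. The dimension $d$ is constant or tends to infinity. The subspaces and the seed may otherwise vary freely.

Let $\xi$ be a coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Define

$$G(t)=\mathbb P(|\xi|>t),\qquad Q=G^{-1}\text{ on }(0,1],\qquad m(p)=\int_0^pQ,\qquad \mu(t)=m(G(t)).$$

If $d\to\infty$, then $\xi$ is standard normal in all limiting formulas.

### 3.2 Performance metrics

For a set $T$ of selected indices, put

$$\mathrm{TPR}=\frac{|T\cap\mathcal C_1|}{N_1},\qquad \mathrm{FPR}=\max_{k\ge2}\frac{|T\cap\mathcal C_k|}{N_k}.$$

For $L=2$ these are the rates used in [1]. Fix $0<q<p<1$. A sequence of sets *attains* $(p,q)$ if $\mathrm{TPR}\ge p-o(1)$ and $\mathrm{FPR}\le q+o(1)$.

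The *level sets* of $\beta$ are $T_h=\{i:|\beta_i|>h\}$ for $h\geq0$. They include the support and the top cluster.

### 3.3 Main results

Define

$$\kappa=\frac{Q(p)}{Q(q)},\qquad \Psi_{\rm supp}(p,q)=\frac{\kappa+\gamma\, m(q)/m(p)}{\sqrt{1-\kappa^2}},\qquad \Psi_{\rm lev}(p,q)=\frac{\kappa+\gamma}{\sqrt{1-\kappa^2}}.$$

Both functions decrease strictly in $p$ and increase strictly in $q$.

There are events $\mathcal E_N$ with $\mathbb P(\mathcal E_N)\to1$ such that the three theorems below hold along every sequence, or subsequence, of data sets $X\in\mathcal E_N$. These events do not depend on the regularizer. It may therefore be chosen after seeing the data and the labels.

**Theorem 1 (lower bound).** *Let the subspaces be arbitrary, and let $\beta$ solve (1) or (2) for any symmetric regularizer.*

1. *If the support of $\beta$ attains $(p,q)$, then $\cot\theta\le\Psi_{\rm supp}(p,q)$.*
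2. *If some level set of $\beta$ attains $(p,q)$, then $\cot\theta\le\Psi_{\rm lev}(p,q)$.*

**Theorem 2 (OWL is optimal).** *Suppose that $\mathcal W_1,\dots,\mathcal W_L$ are linearly independent, as they always are for $L=2$. Use the parameters of Section 3.4.*

1. *If $\cot\theta\le\Psi_{\rm supp}(p,q)$, the support of every OWL-Ramp solution attains $(p,q)$.*
2. *If $\cot\theta<\Psi_{\rm lev}(p,q)$, the top cluster of every truncated ramp solution attains $(p,q)$.*

Under this hypothesis, the optimal ROC curve is exactly $\Psi_{\rm supp}=\cot\theta$. For $d\to\infty$, with $t=Q(p)$ and $t'=Q(q)$, it reads

$$\cot\theta\,\sqrt{t'^2-t^2}=t+\gamma\,t'e^{-(t'^2-t^2)/2}.$$

The next result shows that tying coefficients is the only way to reach this curve.

**Theorem 3 (ties are necessary).** *In Theorem 1, suppose that the support attains a point with $\Psi_{\rm supp}(p,q)=\cot\theta$. Then*

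$$\min_{h\geq0}\sum_{i:\beta_i\ne0}\big||\beta_i|-h\big|=o(\|\beta\|_1).$$

For example, the magnitudes of an elastic net solution are proportional to $(|c_i|-\tau)_+$ for some $\tau$. By Lemma 2 below these are spread out, so the elastic net reaches no such point under any tuning.

**Corollary 1 (one regression).** *Let $L=2$, $N_1=N_2$, $d\to\infty$ and $\dim\mathcal I/d\to\alpha^2<1$. Let the seed be uniform on the sphere of $\mathcal S_1$, and label the points by membership in one level set. The infimum of the limiting fraction of wrong labels, over all symmetric regularizers and all levels, is*

$$\tfrac12\Big(1-d_{\rm TV}\big(\mathcal N(0,1),\mathcal N(0,\kappa_*^2)\big)\Big),\qquad \kappa_*=(2\alpha^2-1)_+ .$$

*It is approached by OWL top clusters, and it is zero if and only if $\alpha^2\le1/2$.*

*Proof.* The variable $\|P_{\mathcal I}y\|^2$ has mean $\dim\mathcal I/d$ and variance $O(1/d)$, so we may condition on seeds with $\cos\theta=\alpha$. For $\gamma=1$ we have $\Psi_{\rm lev}=\sqrt{(1+\kappa)/(1-\kappa)}$, which is at least $\cot\theta$ exactly when $\kappa\ge\cos2\theta$. The boundary of the attainable region is thus $(p,q)=(G(t),G(t/\kappa_*))$ for $t>0$, where $G(\infty)=0$. Minimizing $(1-p+q)/2$ over $t$ gives the formula. ∎

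The normalized affinity of [1, 3] is the root mean square of the cosines of the principal angles. It is at least $\sqrt{\dim\mathcal I/d}$, with equality when $\mathcal W_1\perp\mathcal W_2$. For such pairs, and up to an arbitrarily small error rate, the ideal case of [1] therefore extends from affinity $0$ to affinity $1/\sqrt2$. No larger constant works for all pairs.

### 3.4 Choice of hyper-parameters

Put $\psi(u)=\mathbb E(u|\xi|-1)_+$, $u^\circ=1/Q(p)$ and $s^\circ=1/Q(q)$. Write $\|v\|_{\mathcal S}=\max_k\|P_kv\|$.

- **Gap.** Set $\Delta/\lambda=N_1\psi(u^\circ)+(N-N_1)\psi(s^\circ)$. This ratio does not depend on the position of the subspaces.
- **Truncation.** For the ramp, $J=N$. For the truncated ramp,
$$J=\big\lceil m(1)\big(N_1u^\circ+(N-N_1)s^\circ\big)-\Delta/\lambda\big\rceil .$$
This lies between $1$ and $N$, since $m(1)u-\psi(u)=\mathbb E\min(u|\xi|,1)$.
- **Scale.** In (2), $\lambda>0$ is arbitrary. In (1), take $\lambda$ so small that $\lambda\max\{\|v\|^2:\|v\|_{\mathcal S}\le2\}\to0$.

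### 3.5 Proof of Theorem 1

From now on we multiply the columns by $\sqrt d$ and divide $\beta$ by $\sqrt d$. This preserves the class of regularizers and the family of level sets. In Lemma 1 we normalize $\|\nu\|_{\mathcal S}=1$ and write $\sigma_k=\|P_k\nu\|$. Set

$$\Lambda=\log\rho,\qquad p_0=\Lambda^6/\rho,\qquad H=Q(\Lambda^{-6}/\rho).$$

Until a limit is taken, $G,Q,m,\mu$ refer to the current dimension. Constants $C$ do not depend on $N$, $d$, the subspaces or the regularizer.

**Lemma 2.** *With probability tending to one, the following hold uniformly over $k$ and unit vectors $e\in\mathcal S_k$.*

*(a) For all $t\ge0$, the fraction $\widehat G(t)$ of $i\in\mathcal C_k$ with $|\langle x_i,e\rangle|>t$ satisfies $|\widehat G(t)-G(t)|\le\Lambda^{-2}\max\{G(t),p_0\}$. The same holds with "$\ge t$".*

*(b) For all $j\le N_k$, the $j$ largest of the numbers $\min(|\langle x_i,e\rangle|,H)$, $i\in\mathcal C_k$, sum to $N_km(j/N_k)+o(\max\{j,p_0N\})$.*

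*(c) $\int_0^\infty|\widehat G-G|=o(1)$.*

*(d) $\sqrt d\,\|\beta\|_2\le C\|X\beta\|_2+C\Lambda\|\beta\|_1$ for all $\beta\in\mathbb R^N$.*

The main step replaces an arbitrary regularizer by $L+1$ numbers. Let $p_k(h)=|T_h\cap\mathcal C_k|/N_k$, and let $h_*$ be the least $h\ge0$ with $|T_h|\le p_0N$. Define

$$F_k=N_k\int_0^{h_*}m(p_k(h))\,dh\quad(1\le k\le L),\qquad F_0=H\int_{h_*}^\infty|T_h|\,dh,$$

$$D(v)=\langle y,v\rangle-\frac\varepsilon2\|v\|^2-F_0\|v\|_{\mathcal S}-\sum_{k=1}^LF_k\|P_kv\|.$$

The term $F_0$ accounts for the few largest coefficients, to which no law of large numbers applies.

**Lemma 3.** *There are events $\mathcal E_N$ of probability tending to one on which Lemma 2 holds and, uniformly over all $(\beta,\nu,\varepsilon)$ as in Lemma 1:*

- *the numbers $\varepsilon$, $\|\beta\|_1$ and $F_0,\dots,F_L$ are at most $C$;*
- *$D(v)\le D(\nu)+o(1)$ for all $v$ with $\|v\|_{\mathcal S}\le2$.*

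The sorting property limits the contribution of the wrong classes.

**Lemma 4.** *Suppose that a level set attains $(p,q)$. Let $f=m(q)/m(p)$ if it is the support, and $f=1$ in general. For large $N$,*

$$\sigma_1=1,\qquad \sigma_k\le\kappa+o(1)\ \ (k\ge2),\qquad \sum_{k\ge2}F_k\le\gamma fF_1+o(1).$$

To prove the theorem, put $a=\|P_{\mathcal I}\nu\|$, $b=\sqrt{1-a^2}$ and $A=\varepsilon+F_0+F_1$. Then $a\le\sigma_2\le\kappa+o(1)$. Fix $0<t<1$ and compare $\nu$ with

$$v'=\nu+t\frac{P_{\mathcal I}y}{\|P_{\mathcal I}y\|},\qquad v''=\nu-t(\nu-P_{\mathcal I}\nu),$$

taking $v'=\nu$ if $P_{\mathcal I}y=0$. Every subspace contains $\mathcal I$. Hence both vectors have their longest projection on $\mathcal S_1$, of length at most $2$, and passing to $v''$ lengthens no projection.

Now use $\|P_1v\|-1\le(\|P_1v\|^2-1)/2$ and $\|\nu-P_{\mathcal I}\nu\|\ge b$. They give

$$D(v')-D(\nu)\ge t\cos\theta-A(ta+t^2/2)-t\sum_{k\ge2}F_k-o(1),$$

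$$D(v'')-D(\nu)\ge-tb\sin\theta+A(t-t^2/2)b^2-o(1).$$

By Lemma 3 both left sides are at most $o(1)$. Pass to a subsequence on which all bounded scalars converge, divide by $t$, and let $t\to0$. In the limit $b\ge\sqrt{1-\kappa^2}>0$, so the second inequality gives $Ab\le\sin\theta$. The first inequality and Lemma 4 then yield

$$\cos\theta\le Aa+\sum_{k\ge2}F_k\le Aa+\gamma fF_1\le A(a+\gamma f)\le\frac{a+\gamma f}{\sqrt{1-a^2}}\sin\theta\le\frac{\kappa+\gamma f}{\sqrt{1-\kappa^2}}\sin\theta. \tag{4}$$

This proves both parts. ∎

### 3.6 Proof of Theorem 2

The dual ball of $\Omega_w$ consists of the vectors $g$ with $\sum_{i\le j}|g|_{[i]}\le\sum_{i\le j}w_i$ for all $j$ [12]. For the weights (3), these conditions reduce to

$$\|g\|_1\le\Delta+\lambda J,\qquad \sum_i(|g_i|-\lambda)_+\le\Delta. \tag{5}$$

Let $z$ be the residual of (1) or the multiplier of (2). Then $g=X^Tz$ maximizes $\langle\beta,\cdot\rangle$ subject to (5). Since $0$ is strictly feasible, the two constraints have multipliers $t_1,t_2\ge0$, each of which vanishes unless its constraint is tight. Thus

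$$|\beta_i|\ \begin{cases}=t_1+t_2,&|g_i|>\lambda,\\ \in[t_1,t_1+t_2],&|g_i|=\lambda,\\ =t_1,&0<|g_i|<\lambda,\\ \le t_1,&g_i=0.\end{cases} \tag{6}$$

For the ramp the first constraint is redundant, and we take $t_1=0$.

**Lemma 5.** *Assume independence of the $\mathcal W_k$ and the parameters of Section 3.4. Every subsequence has a further subsequence on which $t_2$ is always zero or always positive, and $Nt_j\to\bar t_j$ with $0<\bar t_1+\bar t_2<\infty$. Along it there are numbers $u>s\ge0$ with these properties.*

*(i) Any set between $\{i:|g_i|>\lambda\}$ and $\{i:|g_i|\ge\lambda\}$ has $\mathrm{TPR}\to p'=G(1/u)$ and $\mathrm{FPR}\to q'=G(1/s)$.*

*(ii) $\psi(u)+\gamma\psi(s)\le\psi(u^\circ)+\gamma\psi(s^\circ)$, with equality if $t_2>0$.*

*(iii) For the truncated ramp, $u+\gamma s\le u^\circ+\gamma s^\circ$, with equality if $\bar t_1>0$.*

*(iv) If $s>0$, then $a=s/u$ satisfies*

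$$\cot\theta=\frac{a+\gamma f'}{\sqrt{1-a^2}},\qquad f'=\frac{\bar t_1m(1)+\bar t_2\,\mu(1/s)}{\bar t_1m(1)+\bar t_2\,\mu(1/u)}.$$

It suffices to show that the selected set is of the kind in (i), that $u\ge u^\circ$, and that $s\le s^\circ$. The function $\psi$ is convex, with $\psi'(u)=\mu(1/u)$. Both $\psi$ and $\psi'$ increase strictly where they are positive. When (ii) is an equality, $u\ge u^\circ$ therefore implies $s\le s^\circ$, and $u<u^\circ$ implies $s>s^\circ$.

*The ramp.* Here $t_1=0<t_2$, so (i) applies to the support and (ii) is an equality. If $u<u^\circ$, then $q<q'<p'<p$. Part (iv) gives $\cot\theta=\Psi_{\rm supp}(p',q')>\Psi_{\rm supp}(p,q)$, contrary to the hypothesis.

*The truncated ramp.* Suppose first that $t_2=0$. Then (iii) is an equality. Either $s=0$, or (iv) holds with $f'=1$. In both cases the hypothesis gives $s/u<\kappa=s^\circ/u^\circ$, and so $u>u^\circ$. By convexity,

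$$\psi(u)+\gamma\psi(s)-\psi(u^\circ)-\gamma\psi(s^\circ)\ge(m(p)-m(q))(u-u^\circ)>0,$$

which contradicts (ii).

Hence $t_2>0$ and (ii) is an equality. In particular $p'>0$, so by (6) part (i) applies to the top cluster. If $u<u^\circ$, then $s^\circ<s<u<u^\circ$, and (iii) gives

$$\psi(u^\circ)-\psi(u)\ge\psi'(u)(u^\circ-u)>\gamma\psi'(s)(s-s^\circ)\ge\gamma\big(\psi(s)-\psi(s^\circ)\big).$$

This contradicts equality in (ii). ∎

### 3.7 Proof of Theorem 3

On the optimal curve every inequality in (4) is an equality. This forces almost all the mass of $\beta$ onto level sets that nearly coincide with the support. Appendix F gives the details.

## 4 Numerical results

The table evaluates the limiting formulas and is not a simulation. It gives the supremum of the TPR at $\mathrm{FPR}=0.05$, for two equal classes and $d\to\infty$. The first row is a baseline with $\mathcal W_1\perp\mathcal W_2$, for which $\kappa=\alpha$.

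| Shared fraction $\alpha^2$ | $1/4$ | $1/2$ | $3/4$ |
|---|---|---|---|
| Thresholding inner products with $y$ | 0.33 | 0.17 | 0.09 |
| Best support (OWL-Ramp) | 0.49 | 0.27 | 0.15 |
| Best level set (truncated ramp) | 1 | 1 | 0.33 |

A Lasso solution with at most $n\le Ld$ non-zero entries has TPR tending to zero in this regime.

## 5 Conclusion

For subspaces that are independent apart from a common intersection, OWL-Ramp has the best ROC curve of any symmetric convex regularizer, and its ties are necessary for this. The results are asymptotic and concern noiseless data. They limit the level sets of one regression, and do not bound the error of procedures that combine regressions or fit a subspace to the selected points.

The optimal curve for general arrangements, including those simulated in [1], remains open. Some hypothesis is needed in Theorem 2. Take three unit vectors $e_k\in\mathbb R^2$ with sum zero, and let $\mathcal S_k=e_k\otimes\mathbb R^d$. Then $\mathcal I=\{0\}$, but $\sigma_1\le\sigma_2+\sigma_3$ for every $\nu$, so Lemma 4 forces $\kappa\ge1/2$.

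## Appendix

### A Properties of regularizers and spherical marginals

*Proof of Lemma 1.* Optimality gives $c=X^T\nu\in\partial\Omega(\beta)$. For (1), $\nu$ is the residual and $\varepsilon=1$. For (2), $\nu$ is a Lagrange multiplier and $\varepsilon=0$. Since $\beta$ does not minimize $\Omega$, we have $c\ne0$. For any signed permutation $R$,

$$\langle c,R\beta-\beta\rangle\le\Omega(R\beta)-\Omega(\beta)=0.$$

Sign changes and signed transpositions give the two claims. ∎

The density of $|\xi|$ is proportional to $(1-t^2/d)^{(d-3)/2}$ on $[0,\sqrt d)$. It is log-concave for $d\ge3$ and increasing for $d=2$. In both cases $G$ is log-concave, with $G(0)=1$. Therefore

$$G(t+t')\le G(t)G(t'),\qquad Q(x)/\log(1/x)\ \text{ is nondecreasing in }x. \tag{7}$$

Also $\mathbb E\xi^2=1$, and $m$ is concave with $\sqrt{2/\pi}\le m(1)\le1$. It follows, uniformly in $d$, that $1/C\le H\le C\Lambda$, that $m(x)\ge x/C$, and that $m(x)\le Cx\log(1/x)$ for $x\le1/2$.

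Integration gives

$$\mu(t)=\mathbb E\big[|\xi|\mathbf 1_{|\xi|>t}\big]=m(1)(1-t^2/d)_+^{(d-1)/2},$$

with limit $m(1)e^{-t^2/2}$ as $d\to\infty$. For $0<\kappa<1$, the ratio $\mu(t/\kappa)/\mu(t)$ is therefore nonincreasing on $\{\mu>0\}$, and strictly decreasing while it is positive.

### B Proof of Lemma 2

(a) We use the relative approximation theorem [13, 14]. For a class of sets of VC dimension $V$, take at least $C\delta^{-2}p_0^{-1}\big(V\log(1/p_0)+\log(1/\eta)\big)$ independent samples. Then, with probability at least $1-\eta$, every set $B$ in the class has empirical measure within $\delta\max\{\mathbb P(B),p_0\}$ of $\mathbb P(B)$.

Unions of two half-spaces in $\mathbb R^d$ have $V=O(d)$. With $\delta=\Lambda^{-2}$ and $\eta=1/\rho$, the theorem needs only $O(N/\Lambda)$ samples.

(b) Put $x=j/N_k$. The sum equals $N_k\int_0^H\min(x,\widehat G)$, while $m(x)=\int_0^\infty\min(x,G)$. Where $G\ge2\max(x,p_0)$, both integrands equal $x$. Elsewhere they differ by at most $2\Lambda^{-2}\max(x,p_0)$. Finally $H\Lambda^{-2}\to0$, and (7) gives $\int_H^\infty G\le G(H)=o(p_0)$.

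(c) By the preceding bounds, it remains only to control $\int_H^\infty\widehat G$. An $N_k\times d$ matrix with $N_k\ge d$ and independent, centered, isotropic rows of bounded subgaussian norm has operator norm at most $C\sqrt{N_k}$, with probability at least $1-2e^{-N_k}$ [15, Theorem 4.6.1]. By Cauchy–Schwarz and (a),

$$\int_H^\infty\widehat G\le C\,\widehat G(H)^{1/2}\le C\sqrt{p_0}.$$

(d) This is a standard restricted isometry argument. The claim is trivial if $d<\Lambda^2$, so assume $j=\lfloor d/\Lambda^2\rfloor\ge1$.

Fix a unit vector $\beta$ and put $Y=X\beta/\sqrt d$. Then $\mathbb Ee^{\langle Y,v\rangle}\le e^{\|v\|^2/(2d)}$ for all $v$. The decoupling inequality [15, Section 6.1] states that for independent centered vectors $x_i$, independent copies $x_i'$, and convex $\Phi$,

$$\mathbb E\,\Phi\Big(\sum_{i\ne i'}a_{ii'}\langle x_i,x_{i'}\rangle\Big)\le\mathbb E\,\Phi\Big(4\sum_{i,i'}a_{ii'}\langle x_i,x'_{i'}\rangle\Big).$$

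Let $Y'$ be an independent copy of $Y$ and let $Z$ be standard normal in $\mathbb R^n$. For $|t|<d/4$,

$$\mathbb Ee^{t(\|Y\|^2-1)}\le\mathbb Ee^{4t\langle Y,Y'\rangle}\le\mathbb Ee^{8t^2\|Y'\|^2/d}=\mathbb Ee^{4t\langle Z,Y'\rangle/\sqrt d}\le\mathbb Ee^{8t^2\|Z\|^2/d^2}=\Big(1-\frac{16t^2}{d^2}\Big)^{-n/2}.$$

Since $n\le Ld$, the choices $t=\pm d/(128L)$ give $\mathbb P\big(|\|Y\|^2-1|>\tfrac14\big)\le2e^{-d/(1024L)}$.

Take a $\frac14$-net of the unit sphere on each support of size $j$. These nets have at most $\binom Nj9^j=e^{O(d/\Lambda)}$ points in total. With probability tending to one, every $j$-sparse $\beta$ therefore satisfies

$$\tfrac d2\|\beta\|_2^2\le\|X\beta\|_2^2\le\tfrac{3d}2\|\beta\|_2^2 .$$

Split a general $\beta$ into blocks $\beta^0,\beta^1,\dots$ of $j$ entries, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\beta^i\|_2\le\|\beta\|_1/\sqrt j$. Applying the lower bound to $\beta^0$ and the upper bound to the other blocks gives

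$$\sqrt d\,\|\beta\|_2\le\sqrt2\,\|X\beta\|_2+C\sqrt{d/j}\,\|\beta\|_1.\qquad∎$$

### C Proof of Lemma 3

*A lower bound at $\nu$.* We have $\varepsilon\|\nu\|^2+\langle\beta,c\rangle=\langle y,\nu\rangle\le1$ and $\|\nu\|\ge1$. Hence $\varepsilon\le1$ and $0\le\langle\beta,c\rangle\le1$. Expanding $\|\varepsilon\nu+X\beta\|^2=1$ gives $\|X\beta\|\le1$. By Lemma 1, each $T_h$ carries the $|T_h|$ largest absolute scores, and

$$\langle\beta,c\rangle=\int_0^\infty\sum_{i\in T_h}|c_i|\,dh,\qquad \|\beta\|_1=\int_0^\infty|T_h|\,dh.$$

Let $k_*$ be a class with $\sigma_{k_*}=1$. By Lemma 2(a), more than $p_0N$ of its absolute scores exceed $Q(\Lambda p_0)$. By (7), $Q(\Lambda p_0)\ge(1-o(1))H$. Therefore

$$\sum_{i\in T_h}|c_i|\ge(1-o(1))H|T_h|\qquad(h\ge h_*).$$

For $h<h_*$ put $j=|T_h|>p_0N$. Comparing with the largest scores of class $k_*$ alone, Lemma 2(b) gives

$$\sum_{i\in T_h}|c_i|\ge N_{k_*}m(j/N)-o(j)\ge Nm(j/N)/C.$$

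By concavity of $m$, both $j$ and $N_km(p_k(h))$ are at most $CNm(j/N)$. Integration over $h$ now bounds $\|\beta\|_1$ and $F_0,\dots,F_L$ by a constant.

Apply Lemma 2(b) instead to each $T_h\cap\mathcal C_k$ and integrate. This gives $\langle\beta,c\rangle\ge F_0+\sum_{k\ge1}F_k\sigma_k-o(1)$, that is,

$$D(\nu)\ge\tfrac\varepsilon2\|\nu\|^2-o(1). \tag{8}$$

*An upper bound at a fixed vector.* Fix a deterministic $v$ with $\|v\|_{\mathcal S}\le2$. For $i\in\mathcal C_k$, let $\zeta_i=(|\langle x_i,v\rangle|-H\|P_kv\|)_+$. By (7), $\mathbb E(|\xi|-H)_+^2\le G(H)$, so $\mathbb E\|\zeta\|_2^2\le4d\Lambda^{-6}$. Except with probability $4\Lambda^{-2}$, we thus have $\|\zeta\|_2\le\sqrt d\,\Lambda^{-2}$.

On this event, Lemma 2(d) gives $\sum_i|\beta_i|\zeta_i\le C/\Lambda$ for all solutions at once. We sum the clipped values $|\langle x_i,v\rangle|-\zeta_i$ level by level. Below $h_*$ we use Lemma 2(b), and above $h_*$ we use the bound $H\|v\|_{\mathcal S}$. The result is

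$$\langle X\beta,v\rangle\le F_0\|v\|_{\mathcal S}+\sum_{k\ge1}F_k\|P_kv\|+o(1).$$

Together with (8), this yields

$$D(v)\le\varepsilon\langle\nu,v\rangle-\tfrac\varepsilon2\|v\|^2+o(1)\le\tfrac\varepsilon2\|\nu\|^2+o(1)\le D(\nu)+o(1). \tag{9}$$

*Few vectors suffice.* Regard $(\varepsilon,F)\in[0,1]\times[0,C]^{L+1}$ as free parameters, and let $V(\varepsilon,F)$ be the maximum of $D$ on $\{\|v\|_{\mathcal S}\le2\}$. Then $0\le V\le2$, and $V$ is continuous and nonincreasing in $\varepsilon$. On this set, $D(v)$ is $2$-Lipschitz in each coordinate of $F$.

Let $\eta=\Lambda^{-1/(L+2)}$. For each $F$ in an $\eta$-grid, cut $[0,1]$ into $O(1/\eta)$ intervals on each of which $V(\cdot,F)$ drops by at most $\eta$. Record a maximizer at each right endpoint. Lowering $\varepsilon$ only increases $D$, so for every $(\varepsilon,F)$ some recorded vector comes within $O(\eta)$ of the maximum.

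There are $O(\Lambda)$ recorded vectors, and they do not depend on $X$. Thus (9) holds for all of them, except with probability $O(1/\Lambda)$. Let $\mathcal E_N$ be the intersection of this event with that of Lemma 2. ∎

### D Proof of Lemma 4

For non-empty $T_h$, let $\tau_h=\min_{i\in T_h}|c_i|$. By Lemma 1, $T_h$ lies between $\{i:|c_i|>\tau_h\}$ and $\{i:|c_i|\ge\tau_h\}$. Unless $\tau_h=\sigma_k=0$, Lemma 2(a) gives

$$|p_k(h)-G(\tau_h/\sigma_k)|\le\Lambda^{-2}\max\{G(\tau_h/\sigma_k),p_0\}. \tag{10}$$

Apply this at the level that attains $(p,q)$. If $k\ge2$ and $\sigma_k>0$, then $\tau_h/\sigma_k\ge Q(q)-o(1)$. In particular $\tau_h>0$, so $\sigma_1>0$ and $\tau_h/\sigma_1\le Q(p)+o(1)$. Hence $\sigma_k\le(\kappa+o(1))\sigma_1$ for all $k\ge2$, and so $\sigma_1=1$.

Now let $h<h_*$. The right side of (10) is at most $x=C\Lambda^{-2}|T_h|/N$, and $x\ge1/\rho$. The function $m$ is increasing and subadditive, and $m(x)\le Cx\Lambda$. Therefore, whenever (10) applies,

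$$N_km(p_k(h))=N_k\,\mu(\tau_h/\sigma_k)+o(|T_h|). \tag{11}$$

We claim that, uniformly in $h<h_*$ and $k\ge2$,

$$m(p_k(h))\le(f+o(1))\,m(p_1(h))+o(|T_h|/N). \tag{12}$$

If $\tau_h\ge Q(p)$, the monotonicity at the end of Appendix A gives

$$\mu(\tau_h/\sigma_k)\le\Big(\frac{\mu(Q(p)/\kappa)}{\mu(Q(p))}+o(1)\Big)\mu(\tau_h)=\Big(\frac{m(q)}{m(p)}+o(1)\Big)\mu(\tau_h).$$

With (11), this proves (12) for both values of $f$.

If $\tau_h<Q(p)$, then $p_1(h)\ge p-o(1)$. When the support attains $(p,q)$, we also have $p_k(h)\le q+o(1)$, which gives (12) with $f=m(q)/m(p)$. In general $p_k(h)\le p_1(h)+o(1)$. This follows from (10) if $\tau_h>0$, and from $p_1(h)=1-o(1)$ if $\tau_h=0$. So (12) holds with $f=1$.

Multiply (12) by $N_k$, integrate over $h<h_*$, and sum over $k\ge2$. Since $F_1$ and $\|\beta\|_1$ are bounded, the lemma follows. ∎

### E Proof of Lemma 5

*Limits.* Let $u_k=\|P_kz\|/\lambda$. By Lemma 2(c),

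$$\sum_{i\in\mathcal C_k}\frac{|g_i|}\lambda=N_k\big(m(1)u_k+o(u_k)\big),\qquad \sum_{i\in\mathcal C_k}\Big(\frac{|g_i|}\lambda-1\Big)_+=N_k\big(\psi(u_k)+o(u_k)\big). \tag{13}$$

Since $\psi(u)\ge m(1)u-1$, the second constraint in (5) bounds every $u_k$. It follows that $\beta\ne0$ for large $N$. This is clear for (2), and in (1) the zero solution would give $u_1=1/\lambda\to\infty$. Some constraint in (5) is therefore tight, so $\max_ku_k$ is bounded away from zero.

We have $\nu=z/\|z\|_{\mathcal S}$ and $\sigma_k=u_k/\max_ju_j$. In (2), $\varepsilon=0$. In (1), $\varepsilon=\|z\|_{\mathcal S}\le C\lambda$. By the choice of $\lambda$, the quadratic term of $D$ is uniformly $o(1)$ on $\{\|v\|_{\mathcal S}\le2\}$.

If $t_2>0$, tightness and (13) show that a fraction of the $|g_i|$ bounded away from zero exceeds $\lambda$. If $t_2=0$, almost all $g_i$ in a class with $\sigma_k=1$ are non-zero. In both cases, (6) shows that the top cluster has at least $N/C$ elements, of magnitude $t_1+t_2$. Hence $F_0=0$ and $N(t_1+t_2)\le C\|\beta\|_1$, which is bounded.

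Put $a=\|P_{\mathcal I}\nu\|$ and $b_k=(\sigma_k^2-a^2)^{1/2}$. Pass to a subsequence on which $t_2$ is always zero or always positive and all these bounded scalars converge. We keep the same letters for the limits. By (6) and Lemma 2(a), we have $F_k\le\bar t_1+\bar t_2$, and

$$F_k=\pi_k\big(\bar t_1m(1)+\bar t_2\,\mu(1/u_k)\big)\quad\text{whenever }\sigma_k>0. \tag{14}$$

*The limiting problem.* The map $v\mapsto(P_{\mathcal I}v,P_{\mathcal W_1}v,\dots,P_{\mathcal W_L}v)$ is onto, because independence makes its adjoint injective. We may therefore prescribe these projections freely, aligning the first two with the components of $y$. Define

$$\bar D(a',b')=a'\cos\theta+b'_1\sin\theta-\sum_kF_k\sqrt{a'^2+b_k'^2}.$$

Since $D(\nu)\le\bar D(a,b)+o(1)$, Lemma 3 shows that $(a,b)$ maximizes $\bar D$ among nearby non-negative vectors. We vary $a$ only when $a>0$, in which case $\mathcal I\neq\{0\}$.

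Increasing $b_1$ shows that $F_1\ge\sin\theta>0$, so $\bar t_1+\bar t_2>0$.

Suppose that $k\ge2$ and $b_k>0$. Decreasing $b_k$ shows that $F_k=0$. By (14), $\bar t_1=0$ and $\mu(1/u_k)=0$, so $\psi(u_k)=G(1/u_k)=0$. Since then $\bar t_2>0$, the second constraint in (5) is tight, and some other class has $\psi(u_j)>0$. Hence $\sigma_k<1$.

Every remaining class $k\ge2$ has $\sigma_k=a\le\sigma_1$. It follows that $\sigma_1=1$. Varying $b_1$ now gives $b_1>0$ and

$$F_1\sqrt{1-a^2}=\sin\theta. \tag{15}$$

Set $u=u_1$ and $s=au<u$. For each $k\ge2$ there are two possibilities. Either $u_k=s$, or else $u_k>s$, $\bar t_1=0$, and the functions $\psi(\cdot)$, $G(1/\cdot)$ and $\mu(1/\cdot)$ vanish at both $u_k$ and $s$. Part (i) follows from Lemma 2(a). Parts (ii) and (iii) follow from (5) and (13).

Finally, let $a>0$. Varying $a$, and using that $b_k=0$ or $F_k=0$ for each $k\ge2$, gives

$$\cos\theta=F_1a+\sum_{k\ge2}F_k.$$

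Dividing by (15) and substituting (14) proves (iv). ∎

### F Proof details of Theorem 3

It suffices to argue along a subsequence on which the scalars in (4) converge. Here $f=m(q)/m(p)>0$ and $\cos\theta>0$. Equality throughout (4) gives, in the limit,

$$a=\kappa,\qquad F_0=0,\qquad F_1>0,\qquad \sum_{k\ge2}F_k=\gamma fF_1. \tag{16}$$

Since $a\le\sigma_k\le\kappa+o(1)$, we have $\sigma_k\to\kappa$ for $k\ge2$. Applying (10) to the support then gives $\tau_0\to Q(p)$.

Fix $\eta>0$ with $G(Q(p)+\eta)>0$. The threshold $\tau_h$ is nondecreasing in $h$. Let $h_\eta$ be the least $h$ for which $T_h$ is empty or $\tau_h\ge Q(p)+\eta$. By (10), the levels $h<h_\eta$ satisfy

$$|T_h|\ge N/C,\qquad |T_0\setminus T_h|\le(\omega(\eta)+o(1))|T_h|, \tag{17}$$

where $\omega(\eta)\to0$ as $\eta\to0$. In particular $h_\eta\le h_*$.

On the levels $h_\eta\le h<h_*$, strict monotonicity of $\mu(t/\kappa)/\mu(t)$ gives (12) with $f$ replaced by a strictly smaller constant. The last equality in (16) therefore forces

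$$\int_{h_\eta}^{h_*}N_1m(p_1(h))\,dh\to0 .$$

For $h<h_*$, (10) also gives $|T_h|\le CNp_1(h)\le C'N_1m(p_1(h))$. Together with $F_0\to0$, this shows that $\int_{h_\eta}^\infty|T_h|\,dh\to0$.

Moreover, (17) gives $F_1\le Nh_\eta+o(1)\le C\|\beta\|_1+o(1)$, so $\|\beta\|_1$ is bounded away from zero. Using (17) again,

$$\sum_{i\in T_0}\big||\beta_i|-h_\eta\big|=\int_0^{h_\eta}|T_0\setminus T_h|\,dh+\int_{h_\eta}^\infty|T_h|\,dh\le(\omega(\eta)+o(1))\|\beta\|_1 .$$

Letting $\eta\to0$ completes the proof. ∎
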